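# Predictive State Temporal Difference Learning as a Change of Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Boots and Gordon on Predictive State Temporal Difference (PSTD) learning: PSTD is statistically consistent, and it is equivalent to learning a predictive state representation and then solving its Bellman equation. The proof rests on one identity, which recovers the coordinates of a prediction from its covariance with features of history. In one basis this identity is the subspace identification algorithm, and in another it is PSTD. The Bellman equation is the change of basis between the two. We also correct the original statement. The methods agree exactly on true covariances and asymptotically on data, but they need not return identical answers on a finite sample. We determine when they do, and give an example in which they differ with probability tending to one.

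## 1 Introduction and Related Work

We consider the problem of evaluating a policy from data when the environment is partially observable and no model is available. Least-squares temporal difference (LSTD) learning [1, 2] fits a value function that is linear in features of history. To cope with large feature sets, Boots and Gordon [3] introduced PSTD, which first compresses the features to a few combinations that predict the future. Their main result connects this *model-free* method to a *model-based* one, which learns a predictive state representation (PSR) [4, 5] by subspace identification [6, 7] and computes the value function of the learned model. They conclude that the two methods are equivalent and that PSTD is statistically consistent.

Their proof passes through the model. It factors three kinds of observable covariance through an unobserved one, verifies three formulas that recover the PSR up to a similarity transform, and substitutes the learned parameters into the Bellman equation.

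We know of no other proof of this theorem, but two later analyses are close. Hefny, Downey and Gordon [8] treat spectral learning as regression with history as an *instrumental variable*, and bound the error in the learned dynamics. Uehara et al. [9] use history as an instrument for policy evaluation in POMDPs, assuming that conditioning on history is injective on functions of the latent state. Their linear estimator resembles the variant of PSTD in Section 4.4. Both papers develop general frameworks with finite-sample guarantees, which we do not seek. Our Equation 7 is a finite-dimensional form of their instrumental-variable argument, whose use in TD learning goes back to [1].

We borrow several other ideas. Describing a system by operators on a space of predictions comes from observable operator models [10] and the system-dynamics matrix [5]. Johnson [11] explains spectral learning of hidden Markov models [12] in a similar spirit. Parr et al. [13] proved that LSTD computes the value function of a linear model, with no Bellman error when the features predict both reward and their own expected successors. Fitting reward by temporal differences of features is central to the projection views of Scherrer [14] and Ciosek [15].

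In this paper we use these ideas to remove the factorizations and similarity calculations. First, we show that PSTD computes the coordinates of the reward in a particular basis of the space of predictions. This proves it correct without constructing a model. Second, we observe that subspace identification computes coordinates in another basis, which gives both the model and the equivalence. Consistency then follows by continuity. We include the case in which the compression comes from an empirical singular value decomposition (SVD), whose factors need not converge; this point is passed over in [3].

One assertion in [3] cannot be proved, because it is false: that the two methods give exactly the same answer on finite samples. Section 5 gives the correct finite-sample statement and a counterexample. All of our arguments use only elementary linear algebra, compactness, and the strong law of large numbers.

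## 2 Value Functions and Predictions

We work with finite sets of actions and observations, a policy $\pi$, and a discount factor $0\le\gamma<1$. A *history* $h$ is a finite sequence of action-observation pairs that can occur. For a function $f$ of history, define

$$
(P_{ao}f)(h)=\Pr[o\mid h,\mathrm{do}(a)]\,f(hao),\qquad (Pf)(h)=\sum_{a,o}\pi(a\mid h)\,(P_{ao}f)(h), \tag{1}
$$

where terms of probability zero are taken to be zero. These operators act entrywise on vectors of functions.

Given a bounded expected reward $\mathcal R(h)$, the value function $J^\pi=\sum_{t\ge0}\gamma^tP^t\mathcal R$ is bounded and satisfies the Bellman equation

$$
(I-\gamma P)J^\pi=\mathcal R. \tag{2}
$$

Since $P$ takes averages, $f=\gamma Pf$ implies $\sup|f|\le\gamma\sup|f|$. So $I-\gamma P$ is *injective on bounded functions*.

### 2.1 The Space of Predictions

A *test* $\tau$ is a finite sequence of future action-observation pairs. Its *prediction* $\tau(h)$ is the probability of seeing its observations if we execute its actions after $h$. Let $\mathcal F$ be the linear span of the functions $\tau(\cdot)$. Every member of $\mathcal F$ is bounded. By the chain rule, $P_{ao}\tau$ is the prediction of the longer test $ao\tau$, so $P_{ao}$ maps $\mathcal F$ into itself.

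The system is a linear PSR when $\mathcal F$ has finite dimension $n$, called its *linear dimension*. We write a basis of $\mathcal F$ as a column vector $b$ of $n$ functions. The predictions $Q$ of a minimal core set of tests form one basis. The others are the vectors $SQ$ with $S$ invertible, which are the states of *transformed* PSRs (TPSRs). We say that $B_{ao}$, $B_\pi$ and $b_\eta$ are the *true TPSR parameters* for the state $b$ if

$$
P_{ao}b=B_{ao}b,\qquad Pb=B_\pi b,\qquad \mathcal R=b_\eta^{\mathsf T}b. \tag{3}
$$

The first equation is the usual state update, $b(hao)=B_{ao}b(h)/\Pr[o\mid h,\mathrm{do}(a)]$. The matrix $B_\pi$ is written $\sum_oB_{\pi o}$ in [3].

## 3 Learning from Predictive Features

### 3.1 Features and Covariances

As in [3], we draw $k$ histories independently from a distribution $\omega$. At each history $h$ we record *features of history* $\phi=\phi(h)\in\mathbb R^\ell$, their values $\phi^+$ one step later, and a vector $\psi$ of *features of the future*. The defining property of $\psi$ is that each entry of $\mathbb E[\psi\mid h]$ lies in $\mathcal F$. The algorithms use the following uncentered covariances, which we assume exist:

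$$
\Sigma_{\mathcal{H,H}}=\mathbb E[\phi\phi^{\mathsf T}],\qquad
\Sigma_{\mathcal{T,H}}=\mathbb E[\psi\phi^{\mathsf T}],\qquad
\Sigma_{\mathcal{R,H}}=\mathbb E[\mathcal R\phi^{\mathsf T}],
$$

$$
\Sigma_{\mathcal H^+,\mathcal H}=\mathbb E[\phi^+\phi^{\mathsf T}\mid\mathrm{do}(\pi)],\qquad
\Sigma_{\mathcal H,ao,\mathcal H}=\mathbb E[\mathbb I(o)\,\phi^+\phi^{\mathsf T}\mid\mathrm{do}(a)].
$$

Here $\mathbb I(o)$ indicates that the next observation is $o$. We write $\Sigma$ for the whole collection and $\widehat\Sigma$ for the sample averages. By the strong law, $\widehat\Sigma\to\Sigma$ with probability 1.

We make three assumptions, all of which are used in [3] (see the Appendix).

* **A1.** The system is a linear PSR with a linear Bellman equation: $\dim\mathcal F=n$, $\mathcal R\in\mathcal F$, and $P\mathcal F\subseteq\mathcal F$.
* **A2.** The matrix $\Sigma_{\mathcal{H,H}}$ is invertible, and $\Sigma_{\mathcal{T,H}}$ has rank $n$.
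* **A3.** Features of history determine state: every member of $\mathcal F$ is a linear function of $\phi$.

### 3.2 Two Estimates of the Value Function

Given a matrix $U$ with $n$ columns, set

$$
C=U^{\mathsf T}\Sigma_{\mathcal{T,H}},\qquad V=C\,\Sigma_{\mathcal{H,H}}^{-1},\qquad G=C-\gamma V\Sigma_{\mathcal H^+,\mathcal H}. \tag{4}
$$

We call $U$ *admissible* if $C$ has rank $n$. Both methods compress $\phi$ to $V\phi$ and return a value function $w^{\mathsf T}V\phi$. PSTD uses the weights

$$
w_{\rm TD}^{\mathsf T}=\Sigma_{\mathcal{R,H}}\,G^\dagger, \tag{5}
$$

where $\dagger$ denotes the Moore–Penrose pseudo-inverse. The model-based method learns a TPSR and solves its Bellman equation:

$$
\begin{gathered}
B_{ao}=V\Sigma_{\mathcal H,ao,\mathcal H}C^\dagger,\qquad
B_\pi=V\Sigma_{\mathcal H^+,\mathcal H}C^\dagger,\qquad
b_\eta^{\mathsf T}=\Sigma_{\mathcal{R,H}}C^\dagger,\\
w_{\rm PSR}^{\mathsf T}=b_\eta^{\mathsf T}(I-\gamma B_\pi)^{-1}.
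\end{gathered} \tag{6}
$$

On data, we replace $(\Sigma,U)$ by $(\widehat\Sigma,\widehat U)$ and mark the results with hats. The matrix $\widehat U$ is either a fixed admissible matrix or the choice recommended in [3], namely $\widehat U=\mathcal U\mathcal D^{1/2}$. Here $\mathcal U\mathcal D\mathcal V^{\mathsf T}$ is an SVD of $\widehat\Sigma_{\mathcal{T,H}}L^{-\mathsf T}$ truncated to its $n$ largest singular values, and $LL^{\mathsf T}=\widehat\Sigma_{\mathcal{H,H}}$.

In the next section we prove the theorem, which has two parts under A1–A3.

**(I) Equivalence.** *With true covariances and any admissible $U$, the compressed features $V\phi$ are a TPSR state, Equation 6 gives its true parameters, and*

$$
w_{\rm TD}=w_{\rm PSR},\qquad w_{\rm TD}^{\mathsf T}V\phi=J^\pi.
$$

**(II) Consistency.** *With probability 1, for all large $k$ the estimates are defined and $\widehat U$ is admissible. Each estimate in Equations 4–6 differs by $o(1)$ from the exact quantity for $U=\widehat U$, and for every history $h$,*

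$$
\hat w_{\rm TD}^{\mathsf T}\widehat V\phi(h)\to J^\pi(h),\qquad \hat w_{\rm PSR}^{\mathsf T}\widehat V\phi(h)\to J^\pi(h).
$$

## 4 Equivalence and Consistency

### 4.1 Finding Coordinates from Covariances

For a function or vector of functions $f$, write $\langle f\rangle=\mathbb E_{h\sim\omega}[f(h)\phi(h)^{\mathsf T}]$. Fix an admissible $U$, and let

$$
b(h)=U^{\mathsf T}\,\mathbb E[\psi\mid h].
$$

The $n$ entries of $b$ lie in $\mathcal F$. They are linearly independent, because the rows of $\langle b\rangle=C$ are. So $b$ is a basis of $\mathcal F$, and $\langle\cdot\rangle$ is injective on $\mathcal F$.

It follows that $\langle x\rangle$ has independent rows for *every* basis $x$, so that $\langle x\rangle\langle x\rangle^\dagger=I$. If $f=c^{\mathsf T}x$, then $\langle f\rangle\langle x\rangle^\dagger=c^{\mathsf T}\langle x\rangle\langle x\rangle^\dagger=c^{\mathsf T}$. This gives our one identity:

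$$
\boxed{\,f=\langle f\rangle\langle x\rangle^\dagger\,x\,}\qquad\text{for every } f\in\mathcal F\text{ and every basis }x\text{ of }\mathcal F. \tag{7}
$$

By A3 we can write $b=X\phi$. Taking covariances gives $C=X\Sigma_{\mathcal{H,H}}$, so $X=V$. Thus $V\phi=b$, and averaging over the next step given $h$ yields

$$
V\Sigma_{\mathcal H,ao,\mathcal H}=\langle P_{ao}b\rangle,\qquad V\Sigma_{\mathcal H^+,\mathcal H}=\langle Pb\rangle. \tag{8}
$$

### 4.2 PSTD as a Change of Basis

The operator $I-\gamma P$ maps $\mathcal F$ injectively into itself, so the temporal differences

$$
d=(I-\gamma P)\,b
$$

form a second basis. By Equation 8, $\langle d\rangle=G$. Equation 7 with $x=d$ and $f=\mathcal R$ therefore reads

$$
\mathcal R=w_{\rm TD}^{\mathsf T}d=(I-\gamma P)(w_{\rm TD}^{\mathsf T}b). \tag{9}
$$

Comparing with Equation 2 and using injectivity, we get $w_{\rm TD}^{\mathsf T}b=J^\pi$. So PSTD finds the true value function.

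Now take $x=b$, and let $f$ run through $\mathcal R$ and the entries of $P_{ao}b$ and $Pb$. By Equation 8, Equation 7 says exactly that the parameters in Equation 6 satisfy Equation 3. So the learned TPSR is the true one.

In particular $d=(I-\gamma B_\pi)b$. The matrix $I-\gamma B_\pi$ carries one basis to another, so it is invertible, and $\mathcal R=b_\eta^{\mathsf T}b=w_{\rm PSR}^{\mathsf T}d$. Since coordinates are unique, Equation 9 gives $w_{\rm PSR}=w_{\rm TD}$. This proves (I).

### 4.3 Passing to the Limit

We work on the event $\widehat\Sigma\to\Sigma$. Let $\theta(\Sigma,U)$ denote the list of quantities in Equations 4–6. We have seen that, for admissible $U$, the four matrices being inverted ($\Sigma_{\mathcal{H,H}}$, $C$, $G$ and $I-\gamma B_\pi$) have full row rank. This is an open condition, under which $X^\dagger=X^{\mathsf T}(XX^{\mathsf T})^{-1}$. So $\theta$ is defined and continuous near $(\Sigma,U)$, which proves (II) when $\widehat U$ is fixed.

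When $\widehat U$ comes from the SVD, put $N=\Sigma_{\mathcal{T,H}}\Sigma_{\mathcal{H,H}}^{-1}\Sigma_{\mathcal{T,H}}^{\mathsf T}$. This matrix has the same range as $\Sigma_{\mathcal{T,H}}$, and so has rank $n$. The matrix $(\widehat U\widehat U^{\mathsf T})^2=\mathcal U\mathcal D^2\mathcal U^{\mathsf T}$ is $\widehat N$ with all but its $n$ largest eigenvalues set to zero. Since $\widehat N\to N$, the discarded eigenvalues tend to zero, and

$$
(\widehat U\widehat U^{\mathsf T})^2\to N. \tag{10}
$$

Hence $\widehat U$ is bounded, and each of its limit points $U$ has the same range as $\Sigma_{\mathcal{T,H}}$. Such a $U$ is admissible, because $U^{\mathsf T}$ is injective on the range of $U$.

Every subsequence of sample sizes therefore has a further subsequence along which $\widehat U$ tends to an admissible $U$. Along it, the rank conditions eventually hold, and both $\theta(\widehat\Sigma,\widehat U)$ and $\theta(\Sigma,\widehat U)$ tend to $\theta(\Sigma,U)$. Their difference tends to zero, and by (I) both value estimates tend to $J^\pi(h)$. These limits do not depend on the subsequence, so they hold for the whole sequence. This proves (II).

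### 4.4 Features That Do Not Determine State

Section 4.3 of [3] sketches a variant that drops A3, and the same proof covers it. Let $\psi^+$ be the features of the future one step later, and define $\Sigma_{\mathcal T,ao,\mathcal H}$ and $\Sigma_{\mathcal T^+,\mathcal H}$ by putting $\psi^+$ in place of $\phi^+$. The variant replaces the left sides of Equation 8 by $U^{\mathsf T}\Sigma_{\mathcal T,ao,\mathcal H}$ and $U^{\mathsf T}\Sigma_{\mathcal T^+,\mathcal H}$ throughout. (We keep the factor $\gamma$, which is missing from the formula printed there.)

Since $\mathbb E[U^{\mathsf T}\psi^+\mid hao]=b(hao)$, the new Equation 8 holds without A3. We used A3 only to obtain that equation and $V\phi=b$. So the parameters and weights remain exact for the state $b$, and their estimates remain consistent. As in [3], the state itself must now be tracked by filtering.

## 5 Finite-Sample Results

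### 5.1 Comparing the Two Estimates

Section 4.2 of [3] asserts that $\hat w_{\rm TD}=\hat w_{\rm PSR}$. The derivation multiplies the learned Bellman equation on the right by $\widehat C$ and cancels $\widehat C^\dagger\widehat C$. But this product is an $\ell\times\ell$ projection of rank at most $n$, so it is not the identity when $\ell>n$.

To find the correct relation, suppose that the estimates are defined and $\widehat C$ has rank $n$, as is the case for all large $k$. Then $\widehat G\widehat C^\dagger=I-\gamma\widehat B_\pi$. PSTD solves the empirical Bellman equation $w^{\mathsf T}\widehat G=\widehat\Sigma_{\mathcal{R,H}}$ by least squares. Multiplying its residual $e=\widehat\Sigma_{\mathcal{R,H}}-\hat w_{\rm TD}^{\mathsf T}\widehat G$ by $\widehat C^\dagger$ gives

$$
e\,\widehat C^\dagger=(\hat w_{\rm PSR}-\hat w_{\rm TD})^{\mathsf T}(I-\gamma\widehat B_\pi). \tag{11}
$$

So *the two estimates are equal if and only if $e\,\widehat C^{\mathsf T}=0$*. In particular, they are equal whenever the empirical Bellman equation has an exact solution, as it does when $\ell=n$.

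Exact equivalence can also be restored by changing the instrument. The model's Bellman equation is $w^{\mathsf T}\widehat G\widehat C^\dagger=\widehat\Sigma_{\mathcal{R,H}}\widehat C^\dagger$, or equivalently $w^{\mathsf T}\widehat G\widehat C^{\mathsf T}=\widehat\Sigma_{\mathcal{R,H}}\widehat C^{\mathsf T}$. Thus $\hat w_{\rm PSR}$ is exactly what PSTD returns if it uses the instrumental variable $\widehat C\phi$ in place of $\phi$.

### 5.2 Estimating the Value of a Fair Coin

Consider a system with one action, whose observations are independent and uniform on $\{1,2\}$. Take $\mathcal R=1$ and $0<\gamma<1$. Then $\mathcal F$ consists of the constants, so $n=1$. Let $\phi\in\mathbb R^2$ be the indicator vector of the last observation (of observation 1, for the empty history). Let $\psi$ indicate that the next observation is 1, and let $\omega$ be uniform on histories of length one. We have $\Sigma_{\mathcal{H,H}}=I/2$ and $\Sigma_{\mathcal{T,H}}=(\frac14,\frac14)$, and the entries of $\phi$ sum to 1. So A1–A3 hold.

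Let $p_i$ be the fraction of sampled histories that end in $i$, and let $q_i$ be the fraction of these that are followed by a 1. Suppose that $p_1,p_2,q_2>0$ and $q_1\ne q_2$. Then $\widehat U$ is a nonzero scalar $u$, and

$$
\widehat\Sigma_{\mathcal{R,H}}=(p_1,p_2),\qquad \widehat C=u\,(p_1q_1,\;p_2q_2),\qquad \widehat V=u\,(q_1,q_2).
$$

Since $\widehat V\phi^+=uq_2+u(q_1-q_2)\psi$, we get

$$
\widehat G=\bigl(1-\gamma(q_1-q_2)\bigr)\,\widehat C-\gamma uq_2\,\widehat\Sigma_{\mathcal{R,H}}.
$$

The vectors $\widehat C$ and $\widehat\Sigma_{\mathcal{R,H}}$ are linearly independent and both coefficients are nonzero, so $\widehat G$ is parallel to neither. The residual $e$ is therefore a nonzero vector in the plane orthogonal to $\widehat G$, and it cannot also be orthogonal to $\widehat C$. By Equation 11, the two estimates differ whenever both are defined.

For instance, the two transitions $1\to2$ and $2\to1$ give $\widehat C=\frac u2(0,1)$, $\widehat G=\frac u2(-\gamma,1)$ and $\widehat B_\pi=0$. At a history ending in 2, PSTD returns the value $(1-\gamma)/(1+\gamma^2)$, while the model returns 1.

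The disagreement persists as $k$ grows. Each of $p_1,p_2,q_2$ tends to $1/2$. Given $p_1$ and $q_2$, the event $q_1=q_2$ requires a $\mathrm{Binomial}(kp_1,\frac12)$ variable to take one specified value, so its probability tends to zero. Hence the two value functions differ with probability tending to one, although both converge to $1/(1-\gamma)$.

## 6 Conclusion

We have derived the correctness of PSTD and of subspace identification from a single formula for coordinates in the space of predictions. Subspace identification expands the reward and the dynamics in the basis $b$. PSTD expands the reward in the basis $b-\gamma Pb$, and the resulting coefficients are those of the value function in the basis $b$. Both computations are continuous in the covariances, which makes them consistent. On a finite sample they solve the same overdetermined equation in different ways, and Equation 11 gives their difference.

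## References

[1] S. J. Bradtke and A. G. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22, 1996.

[2] J. A. Boyan. Least-squares temporal difference learning. In *Proc. ICML*, 1999.

[3] B. Boots and G. J. Gordon. Predictive state temporal difference learning. In *Proc. NIPS*, 2010. Section numbers refer to arXiv:1011.0041.

[4] M. L. Littman, R. S. Sutton, and S. Singh. Predictive representations of state. In *Proc. NIPS*, 2001.

[5] S. Singh, M. R. James, and M. R. Rudary. Predictive state representations: A new theory for modeling dynamical systems. In *Proc. UAI*, 2004.

[6] M. Rosencrantz, G. J. Gordon, and S. Thrun. Learning low dimensional predictive representations. In *Proc. ICML*, 2004.

[7] B. Boots, S. M. Siddiqi, and G. J. Gordon. Closing the learning-planning loop with predictive state representations. arXiv:0912.2385, 2009.

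[8] A. Hefny, C. Downey, and G. J. Gordon. Supervised learning for dynamical system learning. In *Proc. NIPS*, 2015. arXiv:1505.05310.

[9] M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi, and W. Sun. Future-dependent value-based off-policy evaluation in POMDPs. In *Proc. NeurIPS*, 2023. arXiv:2207.13081.

[10] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12, 2000.

[11] M. J. Johnson. A simple explanation of a spectral algorithm for learning hidden Markov models. arXiv:1204.2477, 2012.

[12] D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. In *Proc. COLT*, 2009.

[13] R. Parr, L. Li, G. Taylor, C. Painter-Wakefield, and M. L. Littman. An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. In *Proc. ICML*, 2008.

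[14] B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. In *Proc. ICML*, 2010. arXiv:1011.4362.

[15] K. Ciosek. Properties of the least squares temporal difference learning algorithm. arXiv:1301.5220, 2013.

## Appendix

### A Comparing the Assumptions

Boots and Gordon introduce their hypotheses in the course of their derivation. Here we match them with ours. Nothing below is needed for the proof.

**State and rank.** Section 4.1 of [3] inverts $\Sigma_{\mathcal{H,H}}$ and assumes that $Q=K\phi$ for a matrix $K$, which is A3. It also assumes that $U^{\mathsf T}M$ is invertible, where $\mathbb E[\psi\mid h]=MQ(h)$; the matrix $M$ is written $\Phi^{\mathcal T}R$ there. The entries of $Q$ are independent, so $K$ has rank $n$. Hence $\Sigma_{\mathcal{T,H}}=MK\Sigma_{\mathcal{H,H}}$ and $U^{\mathsf T}\Sigma_{\mathcal{T,H}}$ both have rank $n$, which gives A2 and admissibility. If we keep A2 but require A3 only on the support of $\omega$ and its one-step successors, our proof is unchanged, and the conclusions about $V\phi$ hold on those histories.

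**Policy and reward.** Section 4 of [3] takes reward to be linear in $Q$. Its Bellman equation uses one matrix $\sum_oB_{\pi o}$ for the expected transition at all states, which is the condition $P\mathcal F\subseteq\mathcal F$. This condition is automatic if the action probabilities do not depend on history, or if the PSR describes the system with the policy built in.

The condition cannot simply be dropped. Suppose that observations are binary, and that the next one is 1 with probability $p(h)$, where $p(h)\in\{\frac14,\frac12,\frac34\}$ is the previous action (initially $\frac12$). Then $\mathcal F$ is spanned by the entries of $\phi=(1,p)^{\mathsf T}$. Let $\mathcal R=p$, and let $\pi$ choose $\frac34$ when $p=\frac34$ and $\frac14$ otherwise. Then $J^\pi=p+\frac{\gamma}{1-\gamma}\pi(p)$ is not affine in $p$ for $\gamma>0$, so no linear function of $\phi$ can converge to it.

**Discounting.** The setup of [3] nominally allows $\gamma=1$. In that case the constants lie in $\mathcal F$ and are annihilated by $I-P$, so the TPSR Bellman equation never has a unique solution. Speaking of its solution, as [3] does, requires $\gamma<1$.
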